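\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\realloc}{\textsc{Good-Bounded $\beta$-Reformability}\xspace}
\newcommand{\reallocEFone}{\textsc{Good-Bounded EF1-Reformability}\xspace}
\newcommand{\mpart}{\textsc{Multiway Partition}\xspace}

\title{Short Proofs for Reaching Fairness by Reallocating Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a given allocation of indivisible goods be made fair by moving at most $k$ goods? For additive valuations and the fairness notions EF, EF1 and EFX, Bredereck, Deltl, Inamdar, Jain, Pandey and Sun classified the complexity of this question. In particular, they showed that reaching EF1 is NP-hard for two agents. We prove this by a short reduction from ordinary \textsc{Partition} in which the agents disagree on only two goods. A second reduction replaces both of their EF1 hardness proofs for identical valuations. We also give brief, self-contained proofs of the rest of their classification, including its parameterized part.
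\end{abstract}

\section{Introduction}

When indivisible goods are divided from scratch, an allocation that is envy-free up to one good (EF1) can be found in polynomial time~\cite{LMMS}. If the goods already have owners, one would also like to disturb few of them. Yuen et al.~\cite{YIKS} study this repair problem with exchanges as the basic operation, and treat transfers in an appendix. Chandramouleeswaran et al.~\cite{CNR} allow only transfers that create no new EF1-envy. Konev et al.~\cite{KPKP} bound the number of goods that may have to move after a single value changes.

Bredereck et al.~\cite{BDIJPS} count the goods that change owner, and consider envy-freeness (EF) and envy-freeness up to any good (EFX) alongside EF1. Their main result is the classification in Table~\ref{tab}. It is headed by the theorem that a budget makes even EF1 hard for two agents~\cite[Thm.~3.1]{BDIJPS}. The purpose of this paper is to give a simpler proof of that theorem and of the classification as a whole.

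\paragraph{Formal Model.}
We use the problem of~\cite{BDIJPS} unchanged. Throughout, $\beta\in\{\mathrm{EF},\mathrm{EF1},\mathrm{EFX}\}$, and EFX quantifies over all goods of a bundle, including those of value zero.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\realloc\par\smallskip
\textbf{Input:} $n$ agents with additive nonnegative integer valuations over a set $G$ of $m$ goods, an initial allocation $\sigma$, and a budget $k$.\par
\textbf{Question:} Is there a $\beta$-allocation in which at most $k$ goods have a different owner than in $\sigma$?
\end{minipage}}
\end{center}

\paragraph{Our Contribution.}
The obstacle in a hardness proof for EF1 is that an exact sum must be enforced although each comparison has one good of slack. The two-agent reduction in~\cite{BDIJPS} starts from equal-cardinality partition, adds an offset to every number, and balances the bundles with quadratically many filler goods of fractional value. It must then bound the largest good left in a bundle and show that no filler good moves.

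We instead \emph{subtract} the numbers from a common value $H$ and pad with goods worth exactly $H$. The slack is then at most $H$ in every allocation, and exactly $H$ in the intended one. Moreover, a padding good just represents the number $0$, so it is free to move. The filler goods, the estimates about them, and the cardinality condition in the source problem all disappear. What remains is one inequality per agent [Theorem~\ref{thm:two}].

Movable padding also gives one reduction for identical valuations that covers both three agents and strong NP-hardness [Theorem~\ref{thm:ident}]. It yields W[1]-hardness in $n$ for EF1 with unary values as well, which~\cite{BDIJPS} states for EF and EFX. For two identical agents, a formula for the optimum replaces an exchange argument over sequences of moves [Theorem~\ref{thm:greedy}]. Among the parameterized algorithms, we dispense with the agent-reduction lemma [Theorem~\ref{thm:m}] and use one integer program, without indicator or witness variables, for all three notions [Theorem~\ref{thm:ilp}].

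Theorems~\ref{thm:ef}, \ref{thm:bin}, \ref{thm:idbin} and~\ref{thm:dp} are condensed forms of arguments from~\cite{BDIJPS}, included to make the classification complete. No result of that paper is used as a black box.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llcccc@{}}
\toprule
Fairness & $n$ & General & Identical & Binary & Id.\ \& Binary\\
\midrule
EF1 & $2$ & NP-h [\ref{thm:two}] & P [\ref{thm:greedy}] & P [\ref{thm:ilp}] & P [\ref{thm:idbin}]\\
 & fixed, $\ge3$ & NP-h [\ref{thm:ident}] & NP-h [\ref{thm:ident}] & P [\ref{thm:ilp}] & P [\ref{thm:idbin}]\\
 & arbitrary & NP-h [\ref{thm:ident}] & NP-h [\ref{thm:ident}] & NP-h [\ref{thm:bin}] & P [\ref{thm:idbin}]\\
\midrule
EF, EFX & fixed, $\ge2$ & NP-h [\ref{thm:ef}] & NP-h [\ref{thm:ef}] & P [\ref{thm:ilp}] & P [\ref{thm:idbin}]\\
 & arbitrary & NP-h [\ref{thm:ef}] & NP-h [\ref{thm:ef}] & NP-h [\ref{thm:bin}] & P [\ref{thm:idbin}]\\
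\bottomrule
\end{tabular}
\caption{The classification of~\cite{BDIJPS} into polynomial (P) and NP-hard (NP-h) cases. Brackets point to the theorems of the present paper.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$ and $x^+=\max\{x,0\}$.

\paragraph{Model.}
An allocation $\sigma$ partitions $G$ into possibly empty bundles $\sigma_i$, one for each agent $a_i$. Agent $a_i$ values a set $S$ at $v_i(S)=\sum_{g\in S}v_i(g)$, and $v_{\max}$ is the largest of the numbers $v_i(g)$. Valuations are \emph{identical} if all $v_i$ equal one function $v$, and \emph{binary} if $v_{\max}\le1$.

\paragraph{Fairness.}
An allocation $\sigma'$ is a $\beta$-allocation if
\begin{equation}\label{eq:fair}
v_i(\sigma'_i)\ \ge\ v_i(\sigma'_j)-\rho_{ij}\qquad\text{for all } i,j.
\end{equation}
Here $\rho_{ij}$ is $0$ for EF, $\max_{g\in\sigma'_j}v_i(g)$ for EF1, and $\min_{g\in\sigma'_j}v_i(g)$ for EFX. Nobody envies an empty bundle, so we may put $\max\emptyset=0$ and $\min\emptyset=v_{\max}$. EF implies EFX, which implies EF1.

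\paragraph{Reallocation Distance.}
The \emph{distance} of $\sigma'$ from $\sigma$ is the number of goods whose owner differs. We may assume $k\le m$. All three problems lie in NP, with $\sigma'$ as a certificate.

\paragraph{Complexity.}
See~\cite{DF} for the notions of parameterized complexity. In \mpart, we are given positive integers $r$, $B$ and $s_1,\dots,s_t$ with $\sum_i s_i=rB$, and ask whether the $s_i$ can be split into $r$ parts of sum $B$ each. We assume $2\le r\le t$, since all other instances are trivial. We use the following published results.
\begin{itemize}
\item \mpart is NP-hard for $r=2$, where it is \textsc{Partition}~\cite{GJ}, and hence for each fixed $r\ge2$ (append $r-2$ copies of $B$). If $r$ is part of the input, it is strongly NP-hard, as it contains \textsc{3-Partition}~\cite{GJ}. With unary numbers it is W[1]-hard in $r$, because unary bin packing is W[1]-hard in the number of bins~\cite{JKMS} and spare capacity can be filled with ones.
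\item \textsc{Hitting Set} asks whether at most $k$ vertices can meet all edges of a given hypergraph. It is NP-hard~\cite{GJ} and W[2]-hard in $k$~\cite{DF}.
\item A minimum-cost perfect matching in a bipartite graph can be found in polynomial time~\cite{Kuhn}. Feasibility of an integer program with $p$ variables and size $L$ can be decided in time $p^{O(p)}\mathrm{poly}(L)$~\cite{Kannan}.
\end{itemize}

\paragraph{Comparison to previous proofs.}
Padding with zeros and shifting numbers to control cardinalities are standard devices; see, for example, \cite[Prop.~2.3]{YIKS}. Trapping a sum between two opposite EF1 inequalities is the idea behind both \cite[Thm.~3.1]{BDIJPS} and \cite[Thm.~3.3]{YIKS}. The latter concerns prescribed bundle sizes and passes through several intermediate partition problems. Prakash HV et al.~\cite[Thms.~6 and~7]{PIV} reduce directly from \textsc{Partition}, for two agents and for three identical agents, in a model where designated goods cannot move at all. Here any good may move, and goods stay in place only because the budget runs out. The use of one agent who starts with everything and whose remaining bundle sets a threshold comes from \cite[Thm.~2]{CNR} and \cite[Thms.~3.5 and~3.6]{BDIJPS}.

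\section{Classical Complexity}

We go through the columns of Table~\ref{tab} from left to right.

\subsection{General valuations}

We begin with the two-agent theorem.

\begin{theorem}[{cf.\ \cite[Thm.~3.1]{BDIJPS}}]\label{thm:two}
\reallocEFone is weakly NP-hard for two agents, even if their valuations differ on only two goods.
\end{theorem}

\begin{proof}
Take a \textsc{Partition} instance $s_1,\dots,s_t$ with sum $2B$. Put $H=2B$ and append $t+1$ zeros $s_{t+1},\dots,s_{2t+1}$. Agent $a_2$ starts with the goods $X=\{g_1,\dots,g_{2t+1}\}$, where $g_i$ is worth $v(g_i)=H-s_i\ge0$ to both agents. Thus $v(X)=2tH$. Agent $a_1$ starts with two extra goods, each worth $0$ to $a_1$ and $H$ to $a_2$. The budget is $k=t$.

$(\Rightarrow)$ Take a subset of the original numbers with sum $B$, fill it up to $t$ numbers with appended zeros, and move the corresponding set $S$ of goods to $a_1$. Then $v(S)=tH-B$, so $v(X\setminus S)=v(S)+H$. The set $X\setminus S$ still contains a good worth $H$, and deleting it makes $a_1$ indifferent between the two bundles. Deleting one extra good makes $a_2$ indifferent. Hence the allocation is EF1.

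$(\Leftarrow)$ Consider an EF1 allocation within the budget, and let $S$ be the part of $X$ held by $a_1$. No good is worth more than $H$, so EF1 for $a_1$ gives
\[
v(S)\ge v(X\setminus S)-H,\qquad\text{that is,}\qquad v(S)\ge tH-B.
\]
This exceeds $(t-1)H$, so $|S|\ge t$. The budget is therefore used up: $|S|=t$, and $a_1$ still holds both extra goods. Now EF1 for $a_2$ gives
\[
v(X\setminus S)\ge v(S)+2H-H,\qquad\text{that is,}\qquad v(S)\le tH-B.
\]
Hence $\sum_{g_i\in S}s_i=tH-v(S)=B$, and dropping the zeros solves \textsc{Partition}.
\end{proof}

For EF there is no slack to control, and for EFX worthless goods remove it.

\begin{theorem}[{cf.\ \cite[Thm.~3.3]{BDIJPS}}]\label{thm:ef}
For $\beta\in\{\mathrm{EF},\mathrm{EFX}\}$ and identical valuations, \realloc is weakly NP-hard for each fixed $n\ge2$, and W[1]-hard in $n$ with unary values.
\end{theorem}

\begin{proof}
Given a \mpart instance, take $r$ agents and $k=t$. Give the first agent $t$ goods worth $s_1,\dots,s_t$, and give every agent $t+1$ goods worth $0$. Every distribution of the $t$ valuable goods is within the budget. Within the budget every agent keeps a worthless good, so EF and EFX both say that all bundles are worth $B$.
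\end{proof}

\subsection{Identical valuations}

For two identical agents, moving the best goods of the richer agent is optimal~\cite{BDIJPS}. We verify this by a direct comparison, similar to that in \cite[Lemma~3.1]{YIKS}.

\begin{theorem}[{cf.\ \cite[Thm.~3.4]{BDIJPS}}]\label{thm:greedy}
For two agents with identical valuations, a closest EF1 allocation can be found in time $O(m\log m)$.
\end{theorem}

\begin{proof}
Assume $v(\sigma_1)\ge v(\sigma_2)$ and sort $\sigma_1$ as $g_1,\dots,g_p$ by non-increasing value. Let $L_j=\{g_i:i\le j\}$ and $R_j=\sigma_1\setminus L_j$. Let $j\ge0$ be least such that
\begin{equation}\label{eq:greedy}
v(\sigma_2)+v(L_j)\ \ge\ v(R_{j+1}).
\end{equation}
Then $j\le p$, and one scan finds $j$. We claim that moving $L_j$ to $a_2$ is optimal.

After this move, $a_2$ satisfies EF1 by~\eqref{eq:greedy}. If $j=0$, then $a_1$ has no envy. Otherwise~\eqref{eq:greedy} fails for $j-1$, so $v(R_j)>v(\sigma_2\cup L_{j-1})$, and $a_1$ has no envy once $g_j$ is deleted.

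Conversely, consider an EF1 allocation at distance $\ell$. The bundle of $a_2$ is worth at most $v(\sigma_2)+v(L_\ell)$. The bundle of $a_1$, with up to one good deleted, misses at most $\ell+1$ goods of $\sigma_1$, so it is worth at least $v(R_{\ell+1})$. Thus~\eqref{eq:greedy} holds for $\ell$, and $\ell\ge j$.
\end{proof}

All the hard EF1 cases for identical valuations come from one construction. Again the padding goods are free to move, and counting shows that the budget is used up.

\begin{theorem}[{cf.\ \cite[Thms.~3.5 and~3.6]{BDIJPS}}]\label{thm:ident}
For identical valuations, \reallocEFone is weakly NP-hard for each fixed $n\ge3$, strongly NP-hard if $n$ is part of the input, and W[1]-hard in $n$ with unary values.
\end{theorem}

\begin{proof}
Given a \mpart instance, put $H=rB$ and $k=rt$, and take agents $a_0,\dots,a_r$. Agent $a_0$ starts with all the goods: $t$ goods worth $H+s_1,\dots,H+s_t$, then $rt+1$ padding goods worth $H$, and one good worth $B$. Since $n=r+1$ and all values are at most $2rB$, the three claims follow once the instances are shown to be equivalent.

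$(\Rightarrow)$ For $j\in[r]$, give $a_j$ the goods of the $j$th part, filled up to $t$ goods with padding goods. This takes $rt$ moves, and each of these bundles is worth $tH+B$. Agent $a_0$ keeps $t+1$ padding goods and the good worth $B$, which is exactly one padding good more in value. So the allocation is EF1.

$(\Leftarrow)$ Consider an EF1 allocation within the budget. Agent $a_0$ keeps at least $t+2$ goods, and any $t+1$ goods are worth at least $tH+B$. Hence each other agent has value at least $tH+B$. Any $t-1$ goods are worth at most $(t-1)H+rB=tH$, so each of these $r$ agents has at least $t$ goods, and by the budget exactly $t$. The numbers $s_i$ in each of their bundles therefore sum to at least $B$. As all the $s_i$ are positive and sum to $rB$, this is a partition into $r$ parts of sum $B$.
\end{proof}

\subsection{Binary valuations}

We merge the two \textsc{Hitting Set} reductions of~\cite{BDIJPS}. Enlarging the edges makes their selector agents unnecessary.

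\begin{theorem}[{cf.\ \cite[Thms.~3.7 and~3.8]{BDIJPS}}]\label{thm:bin}
For each $\beta$, \realloc with binary valuations is NP-hard and W[2]-hard in $k$.
\end{theorem}

\begin{proof}
Let $(V,\mathcal E,k)$ be a \textsc{Hitting Set} instance with $k\le|V|$, at least one edge, and no empty edge. Replace each vertex by $k+2$ copies lying in the same edges, and add $k+1$ isolated vertices. The answer is unchanged, and now $|e|\ge k+2$ for every edge $e$.

Put $c=2$ for EF1 and $c=1$ otherwise. An agent $a^\star$, who values nothing, holds the vertices as goods. For each edge $e$, an agent $a_e$ holds $|e|-c$ new goods. She values these and the vertices of $e$ at $1$, and everything else at $0$. The budget is $k$.

$(\Rightarrow)$ Give a hitting set of size at most $k$ to any one edge agent. Each $a_e$ values her own bundle at least $|e|-c\ge k$, that of any other edge agent at most $k$, and that of $a^\star$ at most $|e|-1$. Her envy is thus at most $c-1$. The allocation is EF (hence EFX) if $c=1$, and EF1 if $c=2$.

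$(\Leftarrow)$ Suppose that at most $k$ goods move and the moved vertices miss an edge $e$. Then $a_e$ values the bundle of $a^\star$ at least $|e|$ and her own at most $|e|-c$. For $c=2$ this violates EF1. For $c=1$ it violates EF, and also EFX, because $a^\star$ still holds an isolated vertex. So in any solution the moved vertices form a hitting set.
\end{proof}

\subsection{Identical and Binary}

Under both restrictions, the only choice is which agents get the larger share.

\begin{theorem}[{cf.\ \cite[Thms.~3.9 and~3.10]{BDIJPS}}]\label{thm:idbin}
For each $\beta$, \realloc with identical binary valuations can be solved in time $O(n+m)$.
\end{theorem}

\begin{proof}
Let $a_i$ start with $x_i$ goods of value $1$ and $z_i$ goods of value $0$. Write $\sum_i x_i=qn+r$ with $0\le r<n$. An allocation is EF1 exactly if a set $R$ of $r$ agents has value $q+1$ and the others have value $q$. EF requires in addition that $r=0$. EFX requires in addition to EF1 that no agent in $R$ holds a worthless good.

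For a given $R$, each missing unit of value costs one move. These moves suffice, as the total surplus equals the total deficit. For EFX, the worthless goods of $R$ must also move, and any agent outside $R$ can take them. The least distance is therefore
\[
\sum_{i}(q-x_i)^+ +\sum_{a_i\in R}\gamma_i,
\]
where $\gamma_i=\mathbf 1[x_i\le q]+z_i$ for EFX and $\gamma_i=\mathbf 1[x_i\le q]$ otherwise. The $\gamma_i$ are integers in $[0,m+1]$, so counting sort finds the $r$ smallest in time $O(n+m)$.
\end{proof}

\section{Parameterized Algorithms}

By Theorems~\ref{thm:two}, \ref{thm:ef} and~\ref{thm:bin}, all three problems are NP-hard for $n=2$, NP-hard for $v_{\max}=1$, and W[2]-hard in $k+v_{\max}$. It remains to give the algorithms. The first uses the known technique of choosing the bundles before their owners; see, for example,~\cite{IJP}.

\begin{theorem}[{cf.\ \cite[Thm.~4.2]{BDIJPS}}]\label{thm:m}
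For each $\beta$, \realloc is FPT in $m$ and XP in $k$.
\end{theorem}

\begin{proof}
Try each of the at most $m^m$ partitions of $G$ into at most $n$ bundles, and add empty bundles until there are $n$. Whether $a_i$ satisfies~\eqref{eq:fair} when holding a bundle $P$ does not depend on who holds the others. If she does, join $a_i$ to $P$ by an edge of cost $|P\setminus\sigma_i|$. The solutions with these bundles are exactly the perfect matchings of cost at most $k$. For the second claim, try all of the at most $(nm+1)^k$ ways to move up to $k$ goods.
\end{proof}

For the next algorithm we use the fact that the slack in~\eqref{eq:fair} depends only on which types of goods occur in a bundle, as do Deligkas et al.~\cite{DEKS}.

\begin{theorem}[{cf.\ \cite[Thms.~4.3 and~4.4]{BDIJPS}}]\label{thm:ilp}
For each $\beta$, \realloc can be solved in time $(2N)^{O(N)}\mathrm{poly}(m,n,\log v_{\max})$, where $N=n(v_{\max}+1)^n$. This is polynomial for binary valuations and fixed $n$.
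\end{theorem}

\begin{proof}
The \emph{type} of a good $g$ is the vector $\tau=(v_1(g),\dots,v_n(g))$. Let $x_{\tau,i}$ and $y_{\tau,i}$ be the initial and final numbers of goods of type $\tau$ held by $a_i$. The unknowns $y_{\tau,i}\ge0$ describe an allocation exactly if $\sum_i y_{\tau,i}=\sum_i x_{\tau,i}$ for every $\tau$. The least distance at which they can be realized is the total deficit $\sum_{\tau,i}(y_{\tau,i}-x_{\tau,i})^+$. With further unknowns $w_{\tau,i}\ge0$, the budget is thus expressed by $w_{\tau,i}\ge y_{\tau,i}-x_{\tau,i}$ and $\sum_{\tau,i}w_{\tau,i}\le k$.

Try all of the at most $2^N$ ways to impose either $y_{\tau,i}=0$ or $y_{\tau,i}\ge1$ on each pair $(\tau,i)$. Each choice fixes all the numbers $\rho_{ij}$. Since $v_i(\sigma'_j)=\sum_\tau\tau_i\,y_{\tau,j}$, condition~\eqref{eq:fair} becomes linear. We are left with an integer program in at most $2N$ variables.
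\end{proof}

Finally, we restate the dynamic program of~\cite{BDIJPS}.

\begin{theorem}[{cf.\ \cite[Thm.~4.5]{BDIJPS}}]\label{thm:dp}
For each $\beta$, \realloc can be solved in time $O(mn^3Q)$, where $Q=(k+1)(2kv_{\max}+1)^{n^2}(v_{\max}+1)^{n^2}$.
\end{theorem}

\begin{proof}
Choose the final owners of the goods one at a time, and keep the set of reachable states. A state records the number of moves so far, which must not exceed $k$; the net change these moves cause in each $v_i(\sigma_j)$, an integer in $[-kv_{\max},kv_{\max}]$; and each $\rho_{ij}\in\{0,\dots,v_{\max}\}$, computed over the goods assigned so far. There are at most $Q$ states. A state and one of the $n$ possible owners of the next good determine the next state in time $O(n^2)$. After the last good, the state and the input determine whether~\eqref{eq:fair} holds.
\end{proof}

\section{Conclusion}

We have reproved the classical and parameterized classification of Bredereck et al.~\cite{BDIJPS}. The main simplification is in the EF1 reductions from partition problems. Once the padding goods have exactly the value that EF1 deletes, it no longer matters which of them move, and a count of the moved goods reduces EF1 to an exact sum. It would be interesting to know whether two disputed goods are needed in Theorem~\ref{thm:two}. With none the problem is polynomial by Theorem~\ref{thm:greedy}, and we have not settled the case of exactly one.

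\begin{thebibliography}{99}

\bibitem{BDIJPS}
R.~Bredereck, E.~Deltl, T.~Inamdar, P.~Jain, P.~Pandey, B.~Sun.
Reaching fairness by reallocating goods.
arXiv:2608.30669 (2026).

\bibitem{CNR}
H.~Chandramouleeswaran, P.~Nimbhorkar, N.~Rathi.
Fair division in a variable setting.
AAMAS 2025. Numbering follows the extended version, arXiv:2410.14421.

\bibitem{DEKS}
A.~Deligkas, E.~Eiben, V.~Korchemna, \v{S}.~Schierreich.
The complexity of fair division of indivisible items with externalities.
arXiv:2308.08869 (2023).

\bibitem{DF}
R.~G.~Downey, M.~R.~Fellows.
\emph{Fundamentals of Parameterized Complexity}.
Springer (2013).

\bibitem{GJ}
M.~R.~Garey, D.~S.~Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H.~Freeman (1979).

\bibitem{IJP}
T.~Inamdar, P.~Jain, P.~Pandey.
Envy-free allocation of indivisible goods under Leontief preferences.
arXiv:2609.28308 (2026).

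\bibitem{JKMS}
K.~Jansen, S.~Kratsch, D.~Marx, I.~Schlotter.
Bin packing with fixed number of bins revisited.
\emph{Journal of Computer and System Sciences} 79(1), 39--49 (2013).

\bibitem{Kannan}
R.~Kannan.
Minkowski's convex body theorem and integer programming.
\emph{Mathematics of Operations Research} 12(3), 415--440 (1987).

\bibitem{KPKP}
A.~Konev, T.~Ponitka, B.~de Keijzer, M.~Polukarov.
The fragility of EF1 allocations.
arXiv:2612.18859 (2026).

\bibitem{Kuhn}
H.~W.~Kuhn.
The Hungarian method for the assignment problem.
\emph{Naval Research Logistics Quarterly} 2, 83--97 (1955).

\bibitem{LMMS}
R.~J.~Lipton, E.~Markakis, E.~Mossel, A.~Saberi.
On approximately fair allocations of indivisible goods.
EC 2004, 125--131.

\bibitem{PIV}
V.~Prakash HV, A.~Igarashi, R.~Vaish.
Fair and efficient completion of indivisible goods.
arXiv:2406.09468 (2024).

\bibitem{YIKS}
S.~M.~Yuen, A.~Igarashi, N.~Kamiyama, W.~Suksompong.
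Reforming an unfair allocation by exchanging goods.
ISAAC 2025, LIPIcs 359, 54:1--54:21. Numbering and appendix refer to arXiv:2412.19264.

\end{thebibliography}

\end{document}
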